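# The Two-Spectra Inverse Problem for Phylogenetic Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be the phylogenetic covariance matrix of a rooted tree with $n$ leaves. Writing $C$ in the Haar-like basis and deleting the row and column of the mother wavelet gives a second matrix. Together the two matrices have $2n-1$ eigenvalues, as many as a binary tree has edges. We ask which pairs of spectra occur and whether they determine the tree. Up to a common translation of all the eigenvalues, we characterize the pairs that occur by the ballot inequalities that define the Pitman–Stanley polytope. On every binary topology, a generic pair comes from exactly $2^{n-1}(n-1)!$ complex edge length functions. On a non-empty open set of real pairs, every binary topology is attained with positive lengths. In contrast, for $k\ge3$ and almost all edge lengths, the two spectra determine a $k$-regular tree and its lengths among all trees with positive lengths and no bifurcations. They also determine almost every dated binary tree among all dated trees.

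**Keywords:** ballot inequalities, Haar-like wavelets, identifiability, inverse eigenvalue problem, phylogenetic covariance matrix, ultrametric matrix

## 1. Introduction

When a trait evolves by Brownian motion along a rooted tree with edge length function $\ell$, its values at the leaves have covariance matrix

$$C=\sum_{e\in E}\ell(e)\,\delta_e\delta_e', \tag{1}$$

where $\delta_e$ is the indicator vector of the leaves below the edge $e$. Gorman and Lladser [5] showed that the Haar-like wavelets of [4] sparsify $C$ for most large binary trees, and Svihla and Lladser [16] extended this to $k$-regular trees. A main use of the sparse form is to compute the spectrum of $C$. It is natural to ask what the eigenvalues then say about the tree.

The Haar-like basis supplies two spectra. Deleting the row and column of the mother wavelet, which is constant, leaves the *centered matrix* $C^\circ$. This is the covariance matrix of the contrasts between species. A binary tree with $n$ leaves has $2n-1$ edges, counting the one at the root, while $C$ and $C^\circ$ have $2n-1$ eigenvalues between them. This manuscript asks which pairs of spectra come from a tree, and when the tree can be recovered from them.

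The closest earlier result concerns *trace-balanced* trees, for which the wavelets diagonalize $C$. Their spectra correspond to decreasing functions on the interior nodes [5, Section 4]; see [14, 3] for related constructions with Soules bases. In this case the second spectrum is contained in the first and adds no information. Two-spectra problems are classical for matrices whose *zero pattern* is a tree: any two strictly interlacing lists come from a unique Jacobi matrix [7], and from some matrix with any prescribed tree pattern [2]. For the matrices in (1), interlacing turns out to be insufficient.

As for recovery, Matsen and Evans [8] proved that almost every large binary tree with unit lengths shares the spectrum of its distance matrix with another one. Morán Ledezma [9, Theorem 3.10] recovers a dated tree from the eigenvalues of an ultrametric Laplacian, provided they are listed along a traversal of the tree. Our eigenvalues carry no such labels. To our knowledge, the two-spectra problem for (1) has not been considered before.

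Theorem 3.2 settles the existence question up to a translation of both spectra. The only obstruction is that the $r$ lowest eigenvectors may carry at most a fraction $r/n$ of the squared norm of the mother wavelet. For strictly interlacing spectra that satisfy this condition, Theorem 3.1 constructs a canonical tree, whose pendant lengths may be negative before translating.

The uniqueness question separates $k=2$ from $k\ge3$. For binary trees, Theorem 4.1 shows that the generic number of complex solutions does not depend on the topology. Theorem 4.2 gives an open set of data with at least $(n-1)!$ positive solutions, covering all topologies. Theorem 4.3 shows that a tree without bifurcations and with generic lengths is determined within that class. Theorem 4.4 shows that generic uniqueness returns for binary trees within the class of dated trees.

### 1.1 Notation and Terminology

We mostly follow [16]. A tree $T=(V,E)$ has a root $\circ$ of degree one, whose child is denoted $\rho$. Its leaf set is $L$, with $n:=|L|$, and its set of interior nodes is $I$, with $\circ\in I$. Each $v\in I\setminus\{\circ\}$ has at least two children $v_1,v_2,\ldots$, and is a *bifurcation* if it has exactly two. The tree is *$k$-regular* if each such $v$ has $k$ children, and *binary* if it is $2$-regular. We write $L(v)$ for the set of leaves descending from $v$ and $\delta_v$ for its indicator vector. In particular, the vectors $\delta_i$, $i\in L$, form the standard basis.

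The *root edge* is $(\circ,\rho)$, the *pendant* edges are those ending at a leaf, and the other edges are *inner*. Edge lengths may be complex unless we restrict them. Isomorphisms of trees preserve the root and the lengths, and the *topology* of a tree is the tree without its lengths.

For $v\ne\circ$, the tree $T_v$ consists of $v$, its descendants, and its parent, which serves as the root. The *principal subtrees* of $T$ are $T_{\rho_1},T_{\rho_2},\ldots$. The eigenvalues of a tree are those of its matrix (1).

A prime denotes transposition, $\mathbf 1$ is the vector of ones, $J:=\mathbf 1\mathbf 1'$, and $\partial$ is differentiation in $z$. Algebraic independence is over $\mathbb Q$. Lebesgue almost every real tuple is algebraically independent.

## 2. Spectral Pairs of Trees

In this section we encode the two spectra as a pair of polynomials and describe how the pair changes as the root edge is shortened.

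Let $A$ be a symmetric $n\times n$ matrix, and let the columns of $\Psi$ be a real orthonormal basis of $\mathbf 1^\perp$. For a tree, these may be the Haar-like wavelets other than the mother wavelet $\mathbf 1/\sqrt n$. The spectrum of $A^\circ:=\Psi'A\Psi$ does not depend on the choice.

**Definition 2.1 (Spectral pair).** A *pair* of degree $n$ is $\pi=(P,Q)$, where $P$ is a monic polynomial of degree $n$ and $Q$ has degree $n-1$ and leading coefficient $n$. These pairs form a complex affine space $X_n$ of dimension $2n-1$. The pair of $A$ is

$$P(z)=\det(z-A),\qquad Q(z)=n\det(z-A^\circ),$$

and the pair of a tree is that of its covariance matrix.

By Cramer's rule,

$$Q(z)/P(z)=\mathbf 1'(z-A)^{-1}\mathbf 1. \tag{2}$$

Thus $Q=\mathbf 1'\operatorname{adj}(z-A)\mathbf 1$, and the coefficients of the pair of a tree are integer polynomials in its lengths.

The *roots* of a pair are those of $P$. The *weight* of a simple root is the residue of $Q/P$ there. Simple roots and their weights depend analytically on the pair. If all roots are simple, the weights add up to $n$, and the roots and weights determine the pair.

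A pair is *regular* if its roots are real and simple and its weights are positive. Equivalently, the two spectra are real and strictly interlace. If $A$ is real, (2) shows that the weight of a simple eigenvalue with unit eigenvector $u$ is $(u'\mathbf 1)^2$. In that case the pair is regular if and only if $P$ and $Q$ are coprime, if and only if $\mathbf 1$ is a cyclic vector of $A$.

**Example 2.1 (Trace-Balanced Trees).** Let $T$ be $k$-regular. Choose numbers $a_v$ that decrease strictly away from the root and vanish at the leaves, and give each edge $(u,v)$ the length $(a_u-a_v)/|L(v)|$. By [16, Theorem 2.1], each wavelet associated with $v\in I$ is an eigenvector with eigenvalue $a_v$. The mother wavelet has the largest of the eigenvalues $\lambda_1\le\cdots\le\lambda_n$, so the pair of $T$ is

$$\pi^*=\Big(\prod_{j\le n}(z-\lambda_j),\ \ n\prod_{j<n}(z-\lambda_j)\Big). \tag{3}$$

The same list of numbers can be placed on any $k$-regular topology with $n$ leaves. Recovery therefore requires some genericity assumption.

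We use two operations on pairs:

$$(P,Q)_t:=(P+tQ,\ Q),\qquad (P_1,Q_1)(P_2,Q_2):=(P_1P_2,\ Q_1P_2+P_1Q_2).$$

A *splitting of $\pi$ at time $t\in\mathbb C$* is a factorization of $\pi_t$ into two or more pairs of positive degree. The next lemma restates the usual recursion for ultrametric matrices; see [10] and [13, Appendix E].

**Lemma 2.1.** *If $A$ has pair $\pi$, then $A-tJ$ has pair $\pi_t$. A tree with $n\ge2$ leaves and root edge of length $t$ has pair $\pi$ if and only if $\pi_t$ is the product of the pairs of its principal subtrees.*

*Proof.* By (2), $\det(z-A+tJ)=P+tQ$, and $(A-tJ)^\circ=A^\circ$. Also by (2), the pair of a direct sum is the product of the pairs. Finally, $C-tJ$ is the direct sum of the covariance matrices of the principal subtrees. ∎

Call a non-empty set of simple roots *tight* if its total weight equals its cardinality.

**Lemma 2.2.** *If all the roots of a factor in a splitting are simple roots of $\pi_t$, then they form a tight set of $\pi_t$, and they have the same weights in the factor as in $\pi_t$. If all the roots of $\pi_t$ are simple, the splittings at time $t$ are in bijection with the partitions of these roots into tight sets.*

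*Proof.* The function $Q/P$ of a product is the sum of those of the factors, and the residues of this function for a pair of degree $d$ add up to $d$. This gives the first claim. Conversely, a tight set with its weights defines a pair. The product of these pairs over a partition has the roots and weights of $\pi_t$. ∎

**Lemma 2.3.** *Suppose that $\pi=(P,Q)$ tends to $(P_0,Q_0)$, where $Q_0$ has simple zeros, and that $|t|\to\infty$. Then $\pi_t$ eventually has $n-1$ simple roots that tend to the zeros of $Q_0$, and their weights tend to zero.*

*Proof.* Apply Hurwitz's theorem to $Q+P/t\to Q_0$. The weights are the values of $Q/(\partial P+t\,\partial Q)$ at these roots. ∎

The existence theory rests on the following monotonicity property. The motion of the roots in its proof is Calogero's "goldfish" system [1].

**Lemma 2.4.** *If $\pi$ is regular, so is $\pi_t$ for all real $t$. Let $x_1(t)<\cdots<x_n(t)$ be the roots of $\pi_t$, let $w_j(t)$ be their weights, and put $W_r:=w_1+\cdots+w_r$. For $1\le r<n$, the function $W_r$ is strictly increasing and tends to $n$ as $t\to+\infty$.*

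*Proof.* Conjugate $\operatorname{diag}(x_j(0))$ by an orthogonal matrix that sends $(\sqrt{w_j(0)})_j$ to $\mathbf 1$. This gives a real symmetric $A$ with pair $\pi$. Since $\mathbf 1$ is cyclic for $A$, it is cyclic for $A-tJ$, so $\pi_t$ is regular.

The function $m=Q/(P+tQ)=\sum_j w_j/(z-x_j)$ satisfies $dm/dt=-m^2$. Comparing residues at $x_j$ gives

$$\frac{dw_j}{dt}=2\sum_{i\ne j}\frac{w_iw_j}{x_i-x_j},\qquad\text{hence}\qquad \frac{dW_r}{dt}=2\sum_{j\le r<i}\frac{w_iw_j}{x_i-x_j}>0 .$$

Finally, $(A-tJ)/t\to-J$, whose least eigenvalue is simple with eigenvector $\mathbf 1$. So $w_1(t)\to n$. ∎

## 3. Realizable Pairs of Spectra

We now determine which pairs come from trees. A regular pair, with weights listed by increasing root, satisfies the *ballot inequalities* if

$$w_1+\cdots+w_r\le r,\qquad\text{for all }1\le r<n. \tag{4}$$

Together with non-negativity, these inequalities define the Pitman–Stanley polytope with all parameters equal to one [12].

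Adding $c$ to every pendant length adds $c$ to every eigenvalue of both $C$ and $C^\circ$. Working up to translation therefore amounts to allowing pendant lengths of either sign.

**Definition 3.1 (Sorted tree).** A tree with real lengths is *sorted* if:

- its inner lengths are positive;
- its root edge has non-negative length when $n\ge2$; and
- the children of each $v\in I\setminus\{\circ\}$ can be ordered so that, for each $j$, all eigenvalues of $T_{v_j}$ are smaller than all eigenvalues of $T_{v_{j+1}}$.

**Theorem 3.1.** *Sending a tree to its pair is a bijection from the isomorphism classes of sorted trees with $n$ leaves onto the regular pairs of degree $n$ that satisfy (4). For $n\ge2$, the root edge has positive length if and only if all the inequalities in (4) are strict.*

*Proof.* We use induction on $n$, the case $n=1$ being immediate. For a regular pair of degree $n\ge2$, define

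$$\Gamma(t):=\max_{1\le r<n}\big(W_r(t)-r\big).$$

By Lemma 2.4, $\Gamma$ is continuous and strictly increasing, and tends to $n-1$ as $t\to+\infty$.

Let $T$ be sorted, with pair $\pi$ and root edge of length $t\ge0$. Each principal subtree is sorted, and has either one leaf or a root edge of positive length. So their pairs are regular and satisfy (4) strictly. Their spectra form consecutive blocks of the roots of $\pi_t$. Hence $\pi_t$ is regular and $W_r(t)\le r$, with equality exactly at the ends of the blocks.

It follows that $\pi$ is regular and $\Gamma(0)\le\Gamma(t)=0$, with strict inequality exactly when $t>0$. Moreover, $\pi$ determines $t$ as the zero of $\Gamma$. It then determines the blocks, the pairs of the principal subtrees and, by induction, $T$.

Conversely, let $\pi$ be regular and satisfy (4). Then $\Gamma(t)=0$ for some $t\ge0$. Cut the ordered roots of $\pi_t$ after each $r<n$ with $W_r(t)=r$. The resulting blocks are tight, and the corresponding factors are regular and satisfy (4) strictly. By induction they are the pairs of sorted trees, each with one leaf or with a root edge of positive length. Joining these under a root edge of length $t$ gives a sorted tree, whose pair is $\pi$ by Lemma 2.1. ∎

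Our next result shows that unsorted trees produce no further regular pairs, and it removes the assumption of regularity.

**Theorem 3.2.** *Let $A$ be a real symmetric matrix with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, and let $\Pi_x$ be its spectral projection for $(-\infty,x]$. The following are equivalent.*

*(a) There is a tree with real lengths, non-negative except possibly on pendant edges, such that $C$ and $C^\circ$ have the spectra of $A$ and $A^\circ$, respectively.*

*(b) $\mathbf 1'\Pi_x\mathbf 1\le\operatorname{rank}\Pi_x$ for all real $x$.*

*(c) $\mathbf 1'f(A)\mathbf 1\ge\operatorname{tr}f(A)$ for every non-decreasing $f:\mathbb R\to\mathbb R$.*

*If also $\lambda_1>0$ and $\lambda_n/\lambda_1\le3+2\sqrt2$, then every tree as in (a) has non-negative pendant lengths.*

*Proof.* For non-decreasing $f$, the matrix $f(A)$ is a multiple of the identity minus a non-negative combination of the $\Pi_x$, and each $-\Pi_x$ is of this form. So (b) and (c) are equivalent. It suffices to test (c) on continuous $f$, so the condition is closed under limits of matrices. By (2), it depends only on the pair of $A$, and for regular pairs it is (4).

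*(a) implies (b).* Fix the topology. The resultant of $P$ and $Q$ is a polynomial in the lengths. It is non-zero when the pendant lengths are distinct and the others vanish, because then $Q=\partial P$. By density, we may thus assume that the pair $\pi$ of the tree is regular.

The case $n=1$ is trivial. For $n\ge2$, let $t\ge0$ be the length of the root edge. By induction, the matrices of the principal subtrees satisfy (b), and hence so does their direct sum. Lemma 2.4 gives $W_r(0)\le W_r(t)\le r$.

*(b) implies (a).* Divide the residue of $Q/P$ at each eigenvalue equally among the copies of that eigenvalue. This gives $w_1,\ldots,w_n\ge0$ with $Q/P=\sum_jw_j/(z-\lambda_j)$. These numbers satisfy (4): at the end of each run of equal eigenvalues this is (b), and inside a run it follows by linear interpolation.

For $0<\varepsilon<1$, the pair with roots $\lambda_j+j\varepsilon$ and weights $(1-\varepsilon)w_j+\varepsilon$ is regular and satisfies (4). It is therefore the pair of a sorted tree. As $\varepsilon\to0$, the covariance matrices of these trees stay bounded. So do their lengths, which are entries or differences of entries. Along a subsequence the topology is constant and the lengths converge, and the limit is a tree as in (a).

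For the last claim we may assume $n\ge2$. The pendant length at a leaf $i$ equals $\delta_i'C(\delta_i-\delta_j)$, where $j$ is any other leaf below the parent of $i$. Since $C-(\lambda_1+\lambda_n)/2$ has operator norm $(\lambda_n-\lambda_1)/2$, this length is at least

$$\frac{\lambda_1+\lambda_n}{2}-\frac{\lambda_n-\lambda_1}{\sqrt2}. \tag{5}$$

This is non-negative when $\lambda_n\le(3+2\sqrt2)\lambda_1$. ∎

**Example 3.1 (Two Leaves).** For pendant lengths $x\le y$ and root length $t\ge0$, the eigenvalues have mean $(x+y)/2+t$ and gap $g=\sqrt{(y-x)^2+4t^2}$. If $g>0$, then $w_2=1+2t/g$. Prescribing $w_2=1+1/\sqrt2$ forces $x$ to equal (5). So the constant $3+2\sqrt2$ cannot be increased.

**Corollary 3.1.** *Let $A$ be real symmetric with $n$ distinct eigenvalues, and let $O$ be a uniformly random orthogonal matrix. Then $OAO'$ satisfies the conditions (a)–(c) with probability exactly $1/n$.*

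*Proof.* This is the cyclic argument of [15]. The weights are exchangeable, and almost surely they are positive and no proper set of roots is tight. Then exactly one cyclic rotation of $(w_j-1)_j$ has all its partial sums non-positive, namely the one that starts after the largest partial sum. ∎

## 4. Recovery of $k$-Regular Trees

We turn to the number of trees with a given pair. We treat binary trees first, then trees without bifurcations, and finally dated binary trees.

### 4.1 Binary Trees

We begin by finding many splittings near a trace-balanced pair.

**Lemma 4.1.** *Let $\pi^*$ be as in (3), with $\lambda_1<\cdots<\lambda_n$. Fix $j<n$, a set $S\subset\{1,\ldots,n\}$ that contains exactly one of $j$ and $j+1$, and $\eta>0$. For each regular $\pi$ close enough to $\pi^*$, the set $\{x_i(t):i\in S\}$ is tight at some real time $t$ within $\eta$ of $t_j:=(\lambda_n-\lambda_j)/n$.*

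*Proof.* We may take $\eta$ small. The roots of $\pi^*_t$ are $\lambda_1,\ldots,\lambda_{n-1}$ and $\lambda_n-nt$. When they are distinct, the last one carries all the weight. It is the $(j+1)$-st smallest root at time $t_j-\eta$, and the $j$-th smallest at time $t_j+\eta$.

For regular $\pi$ near $\pi^*$, the sum $\sum_{i\in S}w_i(t)$ is thus near $0$ at one of these times and near $n$ at the other. It is continuous in $t$ by Lemma 2.4, so it takes the value $|S|$ in between. ∎

Recall that a polynomial map $\mathbb C^d\to\mathbb C^d$ has a constant finite number of preimages over some non-empty Zariski-open set. This number is its *degree*. Positive degrees multiply under composition and under Cartesian products.

**Theorem 4.1.** *For every binary topology with $n$ leaves, each pair in a non-empty Zariski-open subset of $X_n$ comes from exactly $2^{n-1}(n-1)!$ length functions $\ell:E\to\mathbb C$.*

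*Proof.* The case $n=1$ is clear. Let the principal subtrees have $a$ and $b$ leaves. We claim that the map

$$\mathbb C\times X_a\times X_b\to X_n,\qquad (t,\pi^{(1)},\pi^{(2)})\mapsto\big(\pi^{(1)}\pi^{(2)}\big)_{-t}$$

has degree $N:=2(n-1)\binom{n-2}{a-1}$. The theorem then follows from Lemma 2.1 by induction, since

$$N\cdot2^{a-1}(a-1)!\cdot2^{b-1}(b-1)!=2^{n-1}(n-1)!.$$

There are $N$ choices of $(j,S)$ with $|S|=a$ in Lemma 4.1, and for small $\eta$ they give distinct preimages. The regular pairs near $\pi^*$ form a non-empty open set of real pairs, which is Zariski dense. So the degree is at least $N$.

For the upper bound, note that the points at which $\pi^{(1)}\pi^{(2)}$ has a multiple root form a hypersurface, whose image is not Zariski dense. It thus suffices to fix a pair $\pi$ for which $Q$ has simple zeros, and to count the preimages at which $\pi_t$ has simple roots.

Let $x_1,\ldots,x_n$ be the roots of $\pi_t$. For $|S|=a$, put

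$$w(S):=\sum_{i\in S}\frac{Q(x_i)}{\prod_{j\ne i}(x_i-x_j)},\qquad R_S:=\prod_{i\in S,\ j\notin S}(x_i-x_j).$$

Multiplying $R_S\,w(S)$ by the Vandermonde product of $(x_i)_{i\in S}$ gives a polynomial that is antisymmetric in these variables. Hence $R_S\,w(S)$ is itself a polynomial in the roots. Consequently,

$$H(t):=\prod_{|S|=a}R_S\big(w(S)-a\big)=\Big(\prod_{i\ne j}(x_i-x_j)\Big)^{\binom{n-2}{a-1}}\prod_{|S|=a}\big(w(S)-a\big)$$

is a symmetric polynomial in the roots, and so a polynomial in $t$.

As $|t|\to\infty$, Lemma 2.3 gives $n-1$ bounded simple roots whose weights tend to zero. The remaining root is $-nt+O(1)$, and its weight tends to $n$. So each $w(S)-a$ tends to $-a$ or to $b$, and $\prod_{i\ne j}(x_i-x_j)$ is non-zero and $O(|t|^{2n-2})$. Hence $H\ne0$ and $\deg H\le N$.

Near a time at which the roots are simple, each $w(S)$ is analytic. The order of vanishing of $H$ there is at least the number of tight sets of size $a$. By Lemma 2.2, there are at most $N$ preimages. ∎

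Much of this ambiguity persists when the lengths must be positive.

**Theorem 4.2.** *Let $\pi^*$ be as in (3), with $0<\lambda_1<\cdots<\lambda_n$. Every regular pair close enough to $\pi^*$ is the pair of at least $(n-1)!$ non-isomorphic binary trees with positive lengths. Every binary topology with $n$ leaves occurs among them.*

*Proof.* The case $n=1$ is clear. Let $n\ge2$, and consider a sequence of regular pairs $\pi\to\pi^*$. Fix a set $S$ that contains $n$ but not $n-1$. Lemma 4.1 gives splittings along $S$ and its complement at times $t\to t_{n-1}>0$.

For $i\le n-2$, the root $x_i(t)$ tends to $\lambda_i$ and its weight tends to zero. The two largest roots tend to $\lambda_{n-1}$. Each factor contains one of these two, and by tightness its weight tends to the degree of the factor. So both factors are regular and tend to pairs of the form (3) with distinct positive roots.

By induction, the theorem eventually applies to both factors. Joining their trees under a root edge of length $t$ gives trees with pair $\pi$ and positive lengths. Since $|S|$ can be any of $1,\ldots,n-1$, all topologies occur. Each resulting tree determines $t$, $S$ and the two subtrees, so the number of isomorphism classes is at least

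$$\sum_{a=1}^{n-1}\binom{n-2}{a-1}(a-1)!\,(n-a-1)!=(n-1)!.\qquad∎$$

### 4.2 Interlude on Star Trees

A splitting into two factors imposes one equation on the time $t$, whereas a splitting into three imposes two. One therefore expects no accidental splittings into three factors. We first prove a robust form of this for a tree without inner edges.

**Proposition 4.1.** *For each $n\ge3$ there are algebraically independent real numbers $x_1,\ldots,x_n$ with the following property. For every complex $s\ne0$, the pair of $\operatorname{diag}(x)+sJ$ has a set of $n-2$ simple roots that contains no tight set.*

*Proof.* Let $m(z):=\sum_i1/(z-x_i)$. By Lemma 2.1, the function $Q/P$ of $\operatorname{diag}(x)+sJ$ is $m/(1-sm)$. So a simple solution of $s\,m(z)=1$ is a simple root, and its weight is $-1/(s^2\,\partial m(z))$.

Take $x_i=\xi_iM^i$, where the $\xi_i>0$ are algebraically independent and $M$ is a positive integer. Suppose that for every $M$ the property fails at some $s=s_M\ne0$. Along a subsequence, each $|s|/x_i$ converges in $[0,\infty]$. Hence there is $p\in\{2,\ldots,n\}$ such that $|s|/x_i\to\infty$ for $2\le i<p$, and $s/x_i\to0$ for $i>p$. We find a root $z_i$ for each of these $n-2$ indices.

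(a) Let $2\le i<p$. Locally uniformly in $\zeta\notin\{0,1\}$,

$$x_i\,m(x_i\zeta)-\frac{x_i}{s}\longrightarrow\frac{i-1}{\zeta}+\frac1{\zeta-1}.$$

The limit has a simple zero at $(i-1)/i$. By Hurwitz's theorem there is a simple root $z_i\sim x_i(i-1)/i$, and $x_i^2\,\partial m(z_i)$ has a non-zero limit. The weight of $z_i$ is $O(x_i^2/|s|^2)$, which tends to zero.

(b) Let $i>p$. Put $\theta_i:=s/x_i$ and $g(z):=m(z)-1/(z-x_i)$. Uniformly for $z=x_i+s\zeta$ with $|\zeta|\le2$,

$$s\,g(z)=(i-1)\theta_i\,(1+o(1)),\qquad s^2\,\partial g(z)=O(|\theta_i|^2).$$

The equation $s\,m(z)=1$ reads $1/\zeta=1-s\,g(z)$, and it has a simple solution $\zeta\to1$. This gives a simple root $z_i\sim x_i$ of weight

$$\frac1{\zeta^{-2}-s^2\,\partial g(z_i)}=1+2(i-1)\theta_i\,(1+o(1)).$$

The roots $z_i$ have different orders of magnitude, so they are eventually distinct. For a non-empty set of them, consider its total weight minus its cardinality. If the set contains a root of type (a), this difference tends to a negative integer. Otherwise it is asymptotic to $2(i-1)\theta_i\ne0$, where $i$ is the least index in the set. So for large $M$ no such set is tight, a contradiction. ∎

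### 4.3 Trees without Bifurcations

We now extend the previous result to all topologies by treating the inner edges as a perturbation.

**Lemma 4.2.** *Suppose that the lengths of the edges of $T$ other than the root edge are algebraically independent. Then any splitting of its pair into three factors occurs at the time equal to the length of the root edge, and each factor is a product of pairs of principal subtrees of $T$.*

*Proof.* We may assume that $n\ge3$ and, by Lemma 2.1, that the root edge has length zero. Call a splitting into three factors *spurious* if it is not of the stated form, and suppose that one exists.

Any two algebraically independent tuples of the same finite length are related by a field automorphism of $\mathbb C$, and such an automorphism carries spurious splittings to spurious splittings. So a spurious splitting exists for every algebraically independent choice of the non-root lengths.

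Take the pendant lengths $x_i$ from Proposition 4.1. Give each inner edge $e$ the length $\varepsilon\eta_e$, where $\eta_e>0$, the tuple $(x,\eta)$ is algebraically independent, and $\varepsilon\to0$ through positive rationals. Put

$$B:=\sum_{e\text{ inner}}\eta_e\,\delta_e\delta_e',\qquad K(\varepsilon,s):=\operatorname{diag}(x)+\varepsilon B+sJ .$$

Let $-s_\varepsilon$ be the time of a spurious splitting, so that the pair of $K(\varepsilon,s_\varepsilon)$ has three factors. Along a subsequence, $s_\varepsilon\to s_0\in\mathbb C\cup\{\infty\}$.

Suppose that $s_0\ne0$. For small $\varepsilon$, the pair of $K(\varepsilon,s_\varepsilon)$ then has a set of $n-2$ simple roots that contains no tight set. For finite $s_0$ this follows from Proposition 4.1 by continuity. For $s_0=\infty$ it follows from Lemma 2.3, because $\partial\prod_i(z-x_i)$ has simple zeros by Rolle's theorem. One of the three factors contains neither of the two remaining roots, which contradicts Lemma 2.2. Hence $s_\varepsilon\to0$.

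For $(\varepsilon,s)$ near the origin, $K(\varepsilon,s)$ has a simple eigenvalue near each $x_i$. Its weight is analytic, and expanding the resolvent in (2) gives

$$w_i=1+2\sum_{j\ne i}\frac{\varepsilon B_{ij}+s}{x_i-x_j}+O(|\varepsilon|^2+|s|^2).$$

Along a further subsequence, the three factors correspond to a fixed partition $S_1,S_2,S_3$ of $L$. Tightness of $S_c$ is the equation

$$s\,\alpha_c+\varepsilon\,\beta_c+O(|\varepsilon|^2+|s|^2)=0,$$

where

$$\alpha_c:=\sum_{i\in S_c,\ j\notin S_c}\frac1{x_i-x_j},\qquad \beta_c:=\sum_{i\in S_c,\ j\notin S_c}\frac{B_{ij}}{x_i-x_j}.$$

By algebraic independence, $\alpha_c\ne0$. So the solutions near the origin form a single analytic curve $s=\sigma_c(\varepsilon)$, with $\sigma_c(0)=0$ and slope $-\beta_c/\alpha_c$. Since $\sigma_1(\varepsilon)=s_\varepsilon=\sigma_2(\varepsilon)$ along our sequence, $\beta_1\alpha_2=\beta_2\alpha_1$. By algebraic independence again, this is an identity of rational functions in $x$.

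Fix $i\in S_1$, $j\in S_2$ and $l\in S_3$, and send the other variables to infinity one at a time. Subtracting $B_{ij}$ from both sides of $\beta_1/\alpha_1=\beta_2/\alpha_2$ then leaves

$$\frac{(B_{il}-B_{ij})(x_i-x_j)}{2x_i-x_j-x_l}=\frac{(B_{jl}-B_{ij})(x_j-x_i)}{2x_j-x_i-x_l}.$$

The denominators are not proportional, so $B_{ij}=B_{il}=B_{jl}$. Changing one of $i,j,l$ at a time shows that $B$ takes a single value on all pairs of leaves separated by the partition $S_1,S_2,S_3$.

For $i\ne j$, we have $B_{ij}=0$ exactly when $i$ and $j$ lie in different principal subtrees. These pairs form a connected graph on $L$, so one of them is separated by the partition. The common value is therefore zero, and each $S_c$ is a union of leaf sets of principal subtrees.

But then $S_c$ is tight at $s=0$ for all small $\varepsilon$, so $\sigma_c\equiv0$ and $s_\varepsilon=0$. By Lemma 2.2, the factors are products of pairs of principal subtrees. The splitting is thus not spurious, a contradiction. ∎

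**Theorem 4.3.** *Suppose that the lengths of the edges of $T$ other than the root edge are algebraically independent. Let $\widetilde T$ be a tree without bifurcations whose inner lengths are non-zero. If $T$ and $\widetilde T$ have the same pair, then they are isomorphic.*

*Proof.* We use induction on $n$, the case $n=1$ being clear. For $n\ge2$, the tree $\widetilde T$ has at least three principal subtrees. Let $\widetilde U$ be one of them, and group the others into two non-empty classes.

By Lemma 4.2, the root edges of $T$ and $\widetilde T$ have the same length $t$, and the pair of $\widetilde U$ is the product of the pairs of a collection of principal subtrees of $T$. The discriminant of $P+tQ$ is a non-zero integer polynomial in the non-root lengths of $T$, as is seen by setting the inner lengths to zero. So $P+tQ$ has simple roots. As $\widetilde U$ varies, the collections therefore partition the principal subtrees of $T$.

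Suppose that the collection for $\widetilde U$ has two or more members, and join them under a root edge of length zero. The resulting tree has the pair of $\widetilde U$, so by induction it is isomorphic to $\widetilde U$. This is impossible, because the root edge of $\widetilde U$ is an inner edge of $\widetilde T$. Hence each collection has one member, which is isomorphic to $\widetilde U$ by induction. ∎

**Corollary 4.1.** *Fix $k\ge3$ and a $k$-regular topology. For almost every positive length function, the spectra of $C$ and $C^\circ$ determine the topology and the lengths among all trees with positive lengths and no bifurcations.*

### 4.4 Dated Binary Trees

A tree is *dated* if its lengths are positive and all its leaves are at the same distance from the root. Its lengths are then described by the *heights* $h_v$, $v\in I$, where $h_v$ is the distance from $v$ to the leaves below it. There are at most $n$ heights, with equality exactly for binary trees. The diagonal entries of $C$ equal $h_\circ$, and $C(i,j)=h_\circ-h_v$ when $v$ is the least common ancestor of distinct leaves $i$ and $j$.

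**Lemma 4.3.** *Let $T$ be a dated binary tree with algebraically independent heights and root edge of length $t$.*

*(a) If $n\ge3$, then $C-tJ$ has simple spectrum.*

*(b) The heights are algebraic over the field $F$ generated over $\mathbb Q$ by the coefficients of the pair of $T$.*

*Proof.* (a) Discriminants are integer polynomials in the heights. It thus suffices to find one real choice of heights, not necessarily ordered, that gives a simple spectrum. We show this by induction, together with the same claim for $C$. The claim for $C$ is clear when $n\le2$, and for $n\ge3$ it follows from (a) by taking $t=0$.

Write $C-tJ=h_\rho+(M_1\oplus M_2)$, where $M_1$ and $M_2$ have zero diagonal. They depend linearly on disjoint sets of the free parameters $h_\rho-h_v$, and by induction each generically has simple spectrum. One of them, say $M_1$, has size at least two. It is generically invertible, because the matrix with zero diagonal and all other entries equal to one is invertible. Multiplying $M_1$ by a large constant then separates the two spectra.

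(b) We have $h_\circ=\operatorname{tr}C/n\in F$. Let $n\ge2$, and let the first principal subtree have $a$ leaves. Its eigenvalues add up to $a(h_\circ-t)$. So $t$ is a zero of

$$D(\tau):=\prod_{|S|=a}\Big(\sum_{j\in S}x_j(\tau)-a(h_\circ-\tau)\Big),$$

where the $x_j(\tau)$ are the eigenvalues of $C-\tau J$. By symmetry in these eigenvalues, $D\in F[\tau]$. As $\tau\to\infty$, the numbers $x_j(\tau)/\tau$ tend to $-n,0,\ldots,0$, so each factor divided by $\tau$ tends to $a$ or $a-n$. Hence $D\ne0$, and $t$ is algebraic over $F$.

If $n=2$, we are done. If $n\ge3$, part (a) and Lemma 2.2 show that the pairs of the principal subtrees have coefficients algebraic over $F$, and we conclude by induction. ∎

We also use the parametric transversality theorem [6, Chapter 2, §3]: if zero is a regular value of a smooth function $G(h,y)$ on a product of manifolds, then it is a regular value of $G(h,\cdot)$ for almost every $h$.

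**Theorem 4.4.** *Fix a binary topology. For almost every choice of heights, the resulting dated tree $T$ is isomorphic to every dated tree $\widetilde T$ that has the same pair.*

*Proof.* For $n\le2$, the heights are read off from $\operatorname{tr}C$ and, when $n=2$, from the zero of $Q$. Let $n\ge3$. Discarding a null set, we assume that the heights of $T$ are algebraically independent and, by induction, that the conclusion holds for its two principal subtrees.

By Lemma 4.3(b), $F$ has transcendence degree $n$. It is contained in the field generated by the heights of $\widetilde T$. So $\widetilde T$ is also binary, with algebraically independent heights. Comparing traces shows that the two trees have the same $h_\circ$.

Let $t$ be the length of the root edge of $\widetilde T$, and put $K:=C-tJ$, where $C$ is the matrix of $T$. By Lemma 2.1, and Lemma 4.3(a) applied to $\widetilde T$, the matrix $K$ has simple spectrum. Let $\Pi$ be its spectral projection for the eigenvalues of one principal subtree of $\widetilde T$, and let $a:=\operatorname{rank}\Pi$. Then $0<a<n$, and

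$$\Pi K=K\Pi,\qquad \mathbf 1'\Pi\mathbf 1=a,\qquad \operatorname{tr}(\Pi K)=a(h_\circ-t). \tag{6}$$

*The projection is a critical point.* For $u\in I\setminus\{\circ\}$ and an orthogonal projection $Y$ of rank $a$, put $g_u(Y):=\delta_{u_1}'Y\delta_{u_2}$. Define

$$G(h,\tau,Y):=\operatorname{tr}\big(Y(C-\tau J)\big)-a(h_\circ-\tau)=2\sum_{u\in I\setminus\{\circ\}}(h_\circ-h_u-\tau)\,g_u(Y).$$

Let $\mathcal U$ be the open subset of the manifold of such projections on which some $g_u$ is non-zero. The derivative of $G$ in $h_u$ is $-2g_u$, so $G$ has no critical point with $Y\in\mathcal U$. After discarding one null set of heights for each $a$, zero is a regular value of $G(h,\cdot,\cdot)$ on $\mathbb R\times\mathcal U$. These null sets do not depend on $\widetilde T$.

By (6), $G$ and its derivative in $\tau$ vanish at $(t,\Pi)$. The tangent vectors at $\Pi$ are $X\Pi-\Pi X$ with $X$ skew-symmetric, and the derivative along such a vector is $\operatorname{tr}\big(X(\Pi K-K\Pi)\big)=0$. Hence $\Pi\notin\mathcal U$, that is,

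$$\delta_{u_1}'\Pi\,\delta_{u_2}=0,\qquad\text{for all }u\in I\setminus\{\circ\}. \tag{7}$$

*The projection respects the clades of $T$.* Call a node $u$ *pure* if $\Pi$ acts as zero, or as the identity, on the vectors supported in $L(u)$. We show, from the leaves upward, that each interior node $u\ne\circ,\rho$ is pure. Let $p$ be the parent of $u$ and $v$ its sibling. The complementary projection also commutes with $K$ and satisfies (7), so we may exchange it with $\Pi$ within each of the following cases.

(a) Both children of $u$ are leaves, say $i$ and $j$. Then $\delta_i-\delta_j$ is an eigenvector of $K$, so we may assume $\Pi(\delta_i-\delta_j)=0$. By (7), $\Pi_{ii}=\Pi_{jj}=\Pi_{ij}=0$. Hence $\Pi\delta_i=\Pi\delta_j=0$.

(b) The child $u_1$ is interior and the other child is a leaf $j$. We may assume that $\Pi$ annihilates the vectors supported in $L(u_1)$. Fix $i\in L(u_1)$, and put $y:=\Pi\delta_j=\Pi\delta_u$, which vanishes on $L(u_1)$. The vector $(K-h_u)(\delta_j-\delta_i)$ is supported in $L(u_1)$, so applying $\Pi$ gives $Ky=h_uy$.

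Let $\hat y$ be the restriction of $y$ to $L(v)$, and let $C_v$ be the covariance matrix of $T_v$. By (7) at $p$, we have $\mathbf 1'\hat y=0$. Subtracting row $i$ of $Ky=h_uy$ from the rows indexed by $L(v)$ gives

$$(C_v-h_u)\,\hat y=(h_p-h_u)\,y(j)\,\mathbf 1 .$$

If $\hat y\ne0$, then $h_u$ is an eigenvalue of $C_v^\circ$. This contradicts algebraic independence, since $C_v$ involves only heights other than $h_u$. So $\hat y=0$, whence $\Pi_{jj}=y(j)=0$ and $\Pi\delta_j=0$.

(c) Both children are interior, and hence pure. If $u$ is not pure, we may assume that $\Pi$ acts as zero on $L(u_1)$ and as the identity on $L(u_2)$. Take $i\in L(u_1)$, $j\in L(u_2)$ and $l\in L(v)$. Then $K\delta_i$ lies in the kernel of $\Pi$, while $\delta_j$ and $K\delta_j$ lie in its range. In particular $K_{ij}=0$.

The vectors $K\delta_i$ and $K\delta_j$ agree outside $L(u)$, and the coordinate projection onto $L\setminus L(u)$ commutes with $\Pi$. Their common part thus lies in both the kernel and the range of $\Pi$, so $K_{il}=0$. But $K_{ij}-K_{il}=h_p-h_u\ne0$, a contradiction.

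*Conclusion.* At least one child of $\rho$ is interior, and every interior child is pure. If the other child is a leaf $j$, then $\delta_j^\perp$ is invariant under $\Pi$, so $j$ is pure as well. Since $0<a<n$, the matrix $\Pi$ is the coordinate projection onto $L(\rho_1)$ or onto $L(\rho_2)$.

As $\Pi$ commutes with $K$, the entries $h_\circ-h_\rho-t$ of $K$ between these two sets vanish. So the root edges of $T$ and $\widetilde T$ have the same length, and their principal subtrees have the same spectra. By Lemma 2.2 these subtrees have the same pairs, and the inductive hypothesis completes the proof. ∎

## 5. Discussion

Once $C$ is written in the Haar-like basis, the centered matrix is available at no further cost. We have shown that its spectrum constrains that of $C$ through the ballot inequalities, and that up to translation there is no other constraint. The two spectra generically identify a $k$-regular tree with $k\ge3$ among trees without bifurcations, and a dated binary tree among dated trees.

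For binary trees with unconstrained positive lengths, recovery fails close to the trees that the wavelets diagonalize. By Theorem 4.2, the spectra of a generic small perturbation of a trace-balanced tree with distinct positive eigenvalues are compatible with every binary topology.

Several questions remain. Theorem 3.2 describes the spectra of trees with non-negative lengths without any translation only when the condition number is at most $3+2\sqrt2$. Example 3.1 shows that further constraints appear beyond this value, and we have not determined them. We also do not know the largest number of positive solutions that a generic pair can have on binary trees.

Finally, Theorems 4.3 and 4.4 concern exact data. They give no stability estimate, and Example 2.1 rules out one that is uniform over positive lengths on $k$-regular trees. The reconstruction they suggest searches over sets of eigenvalues, and it would be useful to know whether a polynomial-time procedure exists.
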